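# Optimal Oblivious Bounds for Weighted Model Counting via Entropy Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblivious bounds for weighted model counting eliminate a variable by replacing its bucket with a product of small functions. Chou, Gatterbauer and Gogate (2018) gave sufficient conditions for such bounds on 2-CNF formulas. We determine all oblivious upper bounds for a Boolean variable, for clauses of any width and for arbitrary nonnegative factors. The optimal ones come from writing the binary relative entropy as a sum of convex functions. For a given mini-bucket plan, the best bound obtainable from such steps can be computed in polynomial time. On a family of 2-CNF formulas this bound is exact at i-bound 2, while dissociation and weighted mini-buckets are exponentially loose at any fixed i-bound. We also strictly improve the known lower bounds for non-monotone formulas.

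## 1 INTRODUCTION

Many reasoning tasks mix hard logical constraints with uncertain evidence. *Weighted model counting* (WMC) handles both. It asks for the total probability of the assignments that satisfy a formula, and inference in graphical models reduces to it (Chavira and Darwiche, 2008). The task is #P-hard, so one often settles for bounds that are cheap and always correct.

Partition-based schemes obtain such bounds by variable elimination. They divide the functions that mention a variable into parts, and bound the sum over that variable by a product with one term per part. Mini-buckets (MB) use one sum and several maxima (Dechter and Rish, 2003). Weighted mini-buckets (WMB) use Hölder's inequality with cost shifting (Liu and Ihler, 2011; Ping et al., 2015). Dissociation gives each part its own copy of the variable, with a new probability (Gatterbauer and Suciu, 2014). Each of these steps is *oblivious*: it is valid whatever the weights of the remaining variables are.

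Chou et al. (2018) carried dissociation from monotone formulas to arbitrary 2-CNF. They asked how to optimize a combination of dissociation and Hölder's inequality, and which formulation is tighter. Van den Heuvel et al. (2019) tune dissociations of monotone formulas by gradient descent. Larkin (2003) fits a product bound to one bucket at a time, using a linear program over all assignments of the neighbors. To our knowledge, no earlier work describes all oblivious upper bounds or finds the best sequence of them efficiently.

Our approach draws on one-dimensional convexity. For a bucket of soft clauses, the underlying geometry is the concave envelope of a convex function of a linear form, which Tawarmalani et al. (2013) computed. The structure behind our main theorem is akin to comonotone optimal transport (Carlier, 2003) and to the lattice of binary experiments (Bertschinger and Rauh, 2014). Our analysis of WMB uses the conditional entropy view of Globerson and Jaakkola (2007) and Liu and Ihler (2011).

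The paper has four results. (1) We give necessary and sufficient conditions for an oblivious upper bound and identify the optimal ones (Theorem 7). (2) We remove the zero probabilities from the lower bounds of Chou et al. (Theorem 11). (3) We optimize jointly over all oblivious upper bounds in all buckets in polynomial time (Theorem 14). (4) We prove an exponential separation from WMB and dissociation, even when they are given larger mini-buckets and the best ordering (Theorem 15). Proofs are in the appendix.

## 2 BACKGROUND

We write $\bar p=1-p$, use natural logarithms, and set $0^0=1$ and $0\log 0=0$.

### 2.1 WEIGHTED MODEL COUNTING

Each Boolean variable $X_i$ has weights $\phi_i(1)=p_i$ and $\phi_i(0)=\bar p_i$, with $0<p_i<1$. Given nonnegative *input factors* $g$, we want

$$Z=\sum_{\mathbf x}\prod_{i=1}^n\phi_i(x_i)\prod_g g(\mathbf x).$$

For a CNF the factors are the indicators of its clauses, and $Z$ is the weighted model count. A weighted CNF with at most two literals per clause is a W2CNF. General factors cover binary graphical models.

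### 2.2 MINI-BUCKET ELIMINATION

We separate the layout of a mini-bucket computation from the numbers it produces.

**Definition 1.** (Plan and run). *A plan consists of an ordering $X_1,\dots,X_n$ and, for each $i$, a nonempty set $B_i$ of parts. A part $\alpha\in B_i$ has a separator $\mathbf T_\alpha\subseteq\{X_{i+1},\dots,X_n\}$ and emits a message $m_\alpha(\mathbf T_\alpha)\ge0$. Each input factor is assigned to one part, and each message with nonempty separator to one part of a later bucket. The product of everything assigned to $\alpha$ must be a function $f_\alpha(X_i,\mathbf T_\alpha)$. The i-bound is $\max_\alpha|\mathbf T_\alpha|$.*

*An upper run is a choice of messages such that, for every $i$ and all separately chosen assignments $\mathbf y_\alpha$ of the separators,*

$$\prod_{\alpha\in B_i}m_\alpha(\mathbf y_\alpha)\ \ge\ \sum_{x}\phi_i(x)\prod_{\alpha\in B_i}f_\alpha(x,\mathbf y_\alpha).\tag{1}$$

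*Its output is the product of the messages with empty separator.*

By induction over the buckets, the output is at least $Z$.

**Example 2.** *Take $(X\vee Y_1\vee R_1)(X\vee Y_2\vee R_2)$ with all probabilities $1/2$. Summing out $R_j$ leaves a soft clause, which equals $1/2$ if $X=Y_j=0$ and $1$ otherwise. The bucket of $X$ has two such parts, with separators $\{Y_1\}$ and $\{Y_2\}$.*

Soft clauses also arise in a W2CNF once the i-bound exceeds 1.

## 3 DISSOCIATION

Fix a variable $X$ with probability $p$ and parts $1,\dots,d$. An assignment of its separator reduces part $j$ to a pair $z_j=(u_j,v_j)$, its values at $X=0$ and $X=1$. The exact sum over $X$ is

$$W(\mathbf z)=\bar p\prod_j u_j+p\prod_j v_j .$$

Let $V_j$ be the set of possible pairs of part $j$. We omit $(0,0)$, which can always be given the message $0$. Outside Sections 4.4 and 5 we assume that each $V_j$ contains a pair with both entries positive. Otherwise that part already determines $X$.

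**Definition 3.** (Oblivious rule). *A rule is a tuple of functions $N_j:V_j\to(0,\infty)$. It is an oblivious upper bound if*

$$N(\mathbf z):=\prod_jN_j(z_j)\ \ge\ W(\mathbf z)\qquad\text{for all }\mathbf z\in V_1\times\dots\times V_d,\tag{2}$$

*and an oblivious lower bound if the reverse holds. An upper bound is optimal if no other has a product that is nowhere larger and somewhere smaller.*

For disjoint, unconstrained separators, (2) says exactly that the bound holds for all weights of the other variables (cf. Gatterbauer and Suciu, 2014, Proposition 4.4). Requiring positive values costs nothing for upper bounds, since every pair extends to a tuple with $W>0$.

*Dissociation* is the linear rule $N_j(u,v)=\bar p_ju+p_jv$, where $p_j$ is the probability of the $j$-th copy of $X$. A bucket is *unate* if its parts divide into a set $S^+$, whose pairs have $u\le v$, and a set $S^-$, whose pairs have $u\ge v$. This holds when each part is one clause, with $S^+$ and $S^-$ the clauses containing $X$ and $\bar X$.

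Chou et al. work with *minimal* W2CNFs, which are closed under resolution and unit propagation. Up to renaming, a *two-occurrence neighbor* of $X$ is a variable $Y$ with clauses $X\vee Y$ and $\bar X\vee\bar Y$.

**Theorem 4.** (Chou et al., 2018, Theorems 14 and 16). *In a minimal W2CNF, give each clause of $X$ its own copy. The following conditions yield oblivious bounds.*

- *U: $\prod_{j\in S^+}p_j\ge p$ and $\prod_{j\in S^-}\bar p_j\ge\bar p$.*
- *L, without two-occurrence neighbors: $p_j\le p$ on $S^+$ and $\bar p_j=0$ on $S^-$, or the mirror image.*

They give three further lower bounds for two-occurrence neighbors.

**Example 5.** *In Example 2 with $Y_1=Y_2=0$, the exact value is $5/8$. Under condition U, dissociation gives $(1+p_1)(1+p_2)/4>0.72$.*

### 3.1 COMPARISON WITH MINI-BUCKET

Define the power means $M_\omega(u,v)=(\bar pu^{1/\omega}+pv^{1/\omega})^\omega$ and $M_0(u,v)=\max(u,v)$. The *Hölder rule* is $N_j=M_{\omega_j}$, with weights $\omega_j\ge0$ that sum to 1. MB puts all the weight on one part. *Cost shifting* first moves positive functions of $X$ alone among the parts and the weight of $X$, leaving their product unchanged.

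We call a step *classical* if, after cost shifting, it applies the Hölder rule or dissociates a unate bucket under condition U. MB, WMB and the upper bound algorithm of Chou et al. use only classical steps.

## 4 OPTIMAL OBLIVIOUS BOUNDS

### 4.1 SPLITTINGS

For $t\in[0,1]$ and $z=(u,v)$, let

$$z^{[t]}=u^{1-t}v^t,\qquad K(t)=t\log\frac tp+(1-t)\log\frac{1-t}{\bar p}.$$

The relative entropy $K$ is continuous and convex, with minimum $K(p)=0$. The weighted AM–GM inequality gives $\bar pu+pv=\max_t z^{[t]}e^{-K(t)}$, attained at $t=pv/(\bar pu+pv)$ when $z\ne(0,0)$. Therefore

$$W(\mathbf z)=\max_{t\in[0,1]}e^{-K(t)}\prod_jz_j^{[t]}.\tag{3}$$

The parts now interact only through the number $t$. We decouple them by sharing $K$ among them.

**Definition 6.** (Splitting). *A splitting is a tuple $\kappa$ of continuous convex functions $\kappa_1,\dots,\kappa_d$ on $[0,1]$ with sum $K$. Its rule is*

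$$N^\kappa_j(z)=\max_{t\in[0,1]}z^{[t]}e^{-\kappa_j(t)}.$$

*The profile of part $j$ under any rule $N$ is $\psi_j(t)=\sup_{z\in V_j}\log\big(z^{[t]}/N_j(z)\big)$.*

The Hölder rule is the splitting $\kappa_j=\omega_jK$, and cost shifting adds affine terms. There are many other splittings. For example, the weights may depend on $t$, through $\kappa_j''=\omega_j(t)K''$.

### 4.2 CHARACTERIZING UPPER BOUNDS

**Theorem 7.** (All oblivious upper bounds). *For any rule $N$, the following are equivalent.*

- *(a) $N$ is an oblivious upper bound.*
- *(b) $\sum_j\psi_j(t)\le K(t)$ for all $t\in[0,1]$.*
- *(c) Some splitting $\kappa$ satisfies $N_j\ge N_j^\kappa$ on $V_j$ for all $j$.*

*If the $V_j$ are finite, it suffices to test (2) on at most $1+\sum_j(|V_j|-1)$ explicit tuples. If every $V_j$ consists of all nonzero pairs, the optimal upper bounds are exactly the splitting rules.*

Thus every valid combination of dissociation and Hölder's inequality is matched or beaten by a splitting rule.

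For clauses the conditions take the same form as in Theorem 4. Let part $j$ be a clause of any width that takes the value $q_j\in[0,1)$ when violated, so $q_j=0$ is a hard clause. Call it *active* if its other literals are false. Its pair is $(1,1)$ when inactive. When active, it is $(q_j,1)$ for $j\in S^+$ and $(1,q_j)$ for $j\in S^-$.

Any rule then has value $c\prod_{j\in A}a_j$ on the active set $A$, for some positive $c,a_1,\dots,a_d$. Dissociation has $c=1$, with $a_j=p_j+\bar p_jq_j$ on $S^+$ and $a_j=\bar p_j+p_jq_j$ on $S^-$.

**Corollary 8.** (Clauses of any width). *The rule is an oblivious upper bound if and only if*

$$c\prod_{j\in A}a_j\ \ge\ \bar p\prod_{j\in A\cap S^+}q_j+p\prod_{j\in A\cap S^-}q_j\tag{4}$$

*holds for the sets $A_t=\{j\in S^+:q_j^{1-t}\ge a_j\}\cup\{j\in S^-:q_j^t\ge a_j\}$, $t\in[0,1]$. There are at most $d+1$ such sets. An upper bound is optimal if and only if (4) is an equality for $A=S^+$ and for $A=S^-$.*

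When hard clauses are dissociated, the sets are $S^-$, $\emptyset$ and $S^+$, and we recover condition U. For soft clauses, U is no longer necessary.

**Example 9.** *In Example 2 the optimal rules have $c=1$, $a_1a_2=5/8$ and $a_1,a_2\ge3/4$. One of them is the dissociation $(p_1,p_2)=(1/2,2/3)$. It violates U and is exact on three of the four valuations.*

One splitting improves on U by a closed formula that needs only $p$ and the polarities.

**Corollary 10.** *In a unate bucket, let weights $\omega_j\ge0$ sum to 1 on each nonempty side $S^+$, $S^-$ separately. Then $N_j=M_{\omega_j}$ is an oblivious upper bound. Every dissociation satisfying U is, part by part, at least as large as such a rule. The inequality is strict on pairs with distinct positive entries whenever $0<\omega_j<1$.*

This gives a direct comparison of the two methods. In a monotone bucket, Hölder's inequality with suitable weights is never worse than dissociation under U. On hard clauses of both signs, dissociation with equality in U coincides with the rule of Corollary 10. That rule matches or beats any unshifted Hölder rule, because it has two units of weight and $M_\omega$ is nonincreasing in $\omega$.

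### 4.3 LOWER BOUNDS

The zeros in condition L guard against valuations that activate clauses of both signs. In a minimal formula, the other clauses already exclude these valuations.

Let $F$ be a CNF of any width. Write the clauses of $X$ as $X\vee C_j$ for $j\in S^+$ and $\bar X\vee C_l$ for $l\in S^-$. We say that $F$ is *resolved on $X$* if its remaining clauses imply every $C_j\vee C_l$. A minimal W2CNF is resolved on every variable, and it stays so when the clauses of a variable are removed.

**Theorem 11.** (Lower bounds without zeros). *Give each clause of $X$ its own copy.*

1. *The dissociation is a lower bound for all formulas resolved on $X$ and all weights of the other variables if and only if $p_j\le p$ on $S^+$ and $p_j\ge p$ on $S^-$. Hence the unique best choice is $p_j=p$ for all $j$.*
2. *Suppose $F$ is resolved on $X$ and has a two-occurrence neighbor $Y$. Give probability $p$ to the copies in $X\vee Y$ and $\bar X\vee\bar Y$, and let every other copy satisfy its clause with probability 1. Then the dissociated count equals $Z$.*

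Part 1 dominates both alternatives of L, and part 2 dominates every lower bound. So the equality cases of L are not optimal on minimal formulas.

**Example 12.** *The minimal formula $(X\vee Y_1)(\bar X\vee Y_2)(Y_1\vee Y_2)$ with all probabilities $1/2$ has $Z=1/2$. Condition L gives at most $3/8$. Theorem 11 gives $1/2$.*

For soft clauses, lower bounds have no efficient test like Corollary 8 unless P = NP.

**Proposition 13.** *Deciding whether a rational rule $(c,a_1,\dots,a_d)$ is an oblivious lower bound for a bucket of soft clauses is coNP-complete, even if $S^-=\emptyset$.*

### 4.4 OPTIMIZING ACROSS BUCKETS

The rule used in one bucket changes the pairs seen in later ones. For a fixed plan, let $U^*$ be the infimum of the outputs of all upper runs. It is at most the output of any sequence of classical steps along that plan, however their parameters are tuned.

**Theorem 14.** (Best bound for a plan). *Given rational input, a plan and $\varepsilon\in(0,1]$, one can compute $\hat U$ with*

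$$Z\le\hat U\le(1+\varepsilon)U^*$$

*in time polynomial in the input size, the total size of the message tables and $\log(1/\varepsilon)$. For a CNF whose plan keeps all clauses in separate parts, the time is polynomial in the formula size and $\log(1/\varepsilon)$, for any clause width.*

Although (1) consists of exponentially many inequalities, the test in Theorem 7 finds the most violated one quickly.

> **Algorithm 1: Best Oblivious Upper Bound**
>
> **Input:** factors, plan, accuracy $\varepsilon$. **Output:** upper bound on $Z$.
>
> 1. Let $\lambda$ be the vector of logarithms of all message entries.
> 2. Let $\Psi_i(\lambda)$ be the largest value of $\log(\text{right side}/\text{left side})$ in (1) for bucket $i$.
> 3. Minimize $\Psi(\lambda)=\sum_{\alpha:\mathbf T_\alpha=\emptyset}\lambda_\alpha+\sum_i\Psi_i(\lambda)$, evaluating each $\Psi_i$ by Lemma 16.
> 4. Return $e^{\Psi(\lambda)}$ rounded up, or $0$ if this is below every possible positive value of $Z$.

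## 5 SEPARATION FROM CLASSICAL BOUNDS

Larger mini-buckets and better orderings do not make up for using only classical steps.

Fix $k,r\ge1$, and let $d=8k$ and $\rho=d/(d+1)$. The W2CNF $\mathcal F_{k,r}$ has variables $X_i$, $Y_j$ and $R_{ij}$ for $i\le r$ and $j\le d$. Its clauses are

$$(X_i\vee R_{ij}),\qquad(Y_j\vee R_{ij}),\qquad(Y_j\vee\bar Y_{j+1})\ \ (j<d).$$

Put $G_s=\frac12\rho^d(1+\rho^{-s})$. Each $X_i$ has probability $1/2$, each $R_{ij}$ has probability $\rho$, and $Y_j$ has odds $(G_{j-1}/G_j)^r$.

**Theorem 15.** (Exponential separation). *The formula $\mathcal F_{k,r}$ has a plan of i-bound 2 with $U^*=Z$. Every run of i-bound at most $k$ made of classical steps has an output $U$ with*

$$\log\frac UZ\ \ge\ \frac r{384\,d^2}-\log(d+1).$$

*This holds for every ordering, every partition and every factorization of the same weight function, including the resolution closure of the formula.*

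The formula has $n=r(d+1)+d$ variables. For fixed $k$ the classical bounds are therefore off by a factor $e^{\Omega(n)}$. Even for $k=\Theta(n^{1/4})$ they are off by $e^{\Omega(n^{1/4})}$.

## 6 CONCLUSION AND FUTURE WORK

Splittings of the relative entropy account for all oblivious upper bounds on a Boolean variable. The best bound for a plan can be computed in polynomial time, and it can be exponentially tighter than dissociation and WMB. For lower bounds, resolution makes zero probabilities unnecessary.

Our results are theoretical, and Theorem 14 uses the ellipsoid method, so a fast message-passing version is a natural next step. We also leave open the choice of plan, the characterization for larger domains, and a description of the optimal lower bounds for general factors.

## A PROOFS

### A.1 TWO LEMMAS

**Lemma 16.** (Sweep). *Let the $V_j$ be any finite ordered sets of nonnegative pairs, and let $N_j>0$. Let $z_j(t)$ be the first pair of $V_j$ that maximizes $z^{[t]}/N_j(z)$. The tuple $\mathbf z(t)$ takes at most $1+\sum_j(|V_j|-1)$ values, and one of them maximizes $W/N$.*

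*Proof.* The set of $t$ at which one pair beats another, weakly or strictly, is an interval. Indeed, $\log z^{[t]}$ is affine for a positive pair, and a pair with a zero entry has $z^{[t]}=0$ except possibly at one endpoint. So $z_j(t)$ is constant on each of at most $|V_j|$ intervals, which gives the count.

Let $\mathbf z$ maximize $W/N$, and let $t$ attain (3) for $\mathbf z$. Then

$$\frac{W(\mathbf z)}{N(\mathbf z)}=e^{-K(t)}\prod_j\frac{z_j^{[t]}}{N_j(z_j)}\le e^{-K(t)}\prod_j\frac{z_j(t)^{[t]}}{N_j(z_j(t))}\le\frac{W(\mathbf z(t))}{N(\mathbf z(t))}.\qquad\square$$

**Lemma 17.** (Completion). *Let $\Gamma$ be continuous and convex on $[0,1]$. Let $\psi_1,\dots,\psi_d:[0,1]\to\mathbb R$ be convex, possibly with jumps at the endpoints, and suppose $\sum_j\psi_j\le\Gamma$. Then there are continuous convex $\kappa_j\ge\psi_j$ with $\sum_j\kappa_j=\Gamma$.*

*Proof.* It suffices to treat $d=2$. For larger $d$, apply that case to $\psi_1$ and $\psi_2+\dots+\psi_d$, and recurse.

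A real convex function on $[0,1]$ is bounded, upper semicontinuous, and continuous on $(0,1)$. So $G=\Gamma-\psi_2$ is bounded, lower semicontinuous, and continuous on $(0,1)$. Let $\kappa_1$ be the supremum of the affine functions below $G$. It is convex and lower semicontinuous, hence continuous.

Supporting lines of $\psi_1$ lie below $G$, so $\kappa_1\ge\psi_1$ on $(0,1)$. For any $\eta>0$, the line $G(0)-\eta-Mt$ lies below $G$ when $M$ is large. Hence $\kappa_1(0)=G(0)\ge\psi_1(0)$, and likewise at $1$.

The function $\kappa_2=\Gamma-\kappa_1$ is continuous and at least $\psi_2$. Suppose it is not convex. Then it exceeds its chord $L$ somewhere on an interval $[a,b]$. Let $t_0\in(a,b)$ be the leftmost maximizer of $\kappa_2-L$ on $[a,b]$.

We have $\psi_2\le L$ at $a$ and $b$, so $\psi_2(t_0)\le L(t_0)<\kappa_2(t_0)$. Equivalently, $\kappa_1(t_0)<G(t_0)$. On a small interval $J\subseteq[a,b]$ around $t_0$, the chord of $\kappa_1$ therefore lies below $G$. Outside $J$ the same line lies below $\kappa_1\le G$. By the definition of $\kappa_1$, it follows that $\kappa_1$ is affine on $J$.

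Thus $\kappa_2-L$ is convex on $J$ and has an interior maximum. It is then constant on $J$, which contradicts the choice of $t_0$. $\square$

### A.2 PROOF OF THEOREM 7

Exchanging suprema in (3) gives

$$\sup_{\mathbf z}\log\frac{W(\mathbf z)}{N(\mathbf z)}=\sup_t\Big[\sum_j\psi_j(t)-K(t)\Big],$$

so (a) and (b) are equivalent.

Assume (b). Each $V_j$ has a positive pair, so $\psi_j>-\infty$, and then (b) makes every $\psi_j$ finite. The positive pairs contribute a supremum of affine functions. The other pairs can only raise the two endpoint values. Hence $\psi_j$ is convex, and Lemma 17 gives a splitting with $\kappa_j\ge\psi_j$. This means $z^{[t]}e^{-\kappa_j(t)}\le N_j(z)$ for all $z$ and $t$, which is (c).

Conversely, (c) gives $\psi_j\le\kappa_j$ and hence (b). The finite test is Lemma 16.

Now let each $V_j$ consist of all nonzero pairs. The profile of $N^\kappa_j$ is at most $\kappa_j$, and in fact equals it. At an interior point use the pair $(1,e^\theta)$, where $\theta$ is a subgradient of $\kappa_j$ there. At the endpoints use $(1,0)$ and $(0,1)$.

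By (c), every optimal rule is a splitting rule. For the converse, suppose some upper bound has product at most that of $N^\kappa$. By (c) we may take it to be a splitting rule $N^{\kappa'}$. The numbers $c_j=\sup N_j^{\kappa'}/N_j^\kappa$ satisfy $\prod_jc_j\le1$. Comparing profiles gives $\kappa'_j\ge\kappa_j-\log c_j$.

Both splittings sum to $K$, so all these inequalities are equalities and $\prod_jc_j=1$. The two products therefore coincide. $\square$

### A.3 PROOFS OF THE COROLLARIES

*Corollary 8.* The sets $A_t$ are the tuples of Lemma 16, with the active pair listed first. This proves the test.

Call a tuple *tight* if it gives equality in (2). An upper bound is optimal exactly when every pair occurs in a tight tuple. If some pair occurs in none, its value can be lowered. Conversely, let $N'$ be an upper bound with product at most that of $N$, and put $c_j=\max N'_j/N_j$, so that $\prod_jc_j\le1$. A tight tuple forces $\prod_jc_j=1$, and $N_j'=c_jN_j$ at each of its pairs. If these tuples cover all pairs, the products coincide.

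The tuples $A=S^+$ and $A=S^-$ cover all pairs, so equality at both implies optimality.

Suppose now that $N$ is optimal. Let $z_j^+$ be the pair of part $j$ in the tuple $A=S^+$. It occurs in some tight tuple. Let $t_j$ attain (3) for that tuple. By (b), we have $\sum_l\psi_l(t_j)=K(t_j)$, and $z_j^+$ attains $\psi_j(t_j)$.

Of the two pairs in $V_j$, the pair $z_j^+$ has the larger ratio $v/u$. So it attains $\psi_j(t)$ for all $t\ge t_j$. At $t=\max_jt_j$ all the $z_j^+$ attain their profiles, and these sum to $K(t)$. By (3) the tuple $A=S^+$ is tight. The case $A=S^-$ is symmetric. $\square$

*Corollary 10.* If one side is empty, the rule is the Hölder rule. Otherwise take $\kappa_j(t)=\omega_jK(\max(t,p))$ on $S^+$ and $\kappa_j(t)=\omega_jK(\min(t,p))$ on $S^-$. This is a splitting.

For $u\le v$, the function $z^{[t]}$ is nondecreasing in $t$. So values $t<p$ can be ignored, and $N_j^\kappa(z)=\max_tz^{[t]}e^{-\omega_jK(t)}=M_{\omega_j}(z)$ on $S^+$. The same holds on $S^-$ by symmetry.

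Under U, the numbers $\log p_j/\log p$ for $j\in S^+$ sum to at most 1. Enlarge them to weights $\omega_j$ with sum 1, so that $p_j\ge p^{\omega_j}$. For $v>0$ the map $u\mapsto M_{\omega_j}(u,v)$ is convex on $[0,v]$, and strictly convex if $0<\omega_j<1$. Its chord is $(1-p^{\omega_j})u+p^{\omega_j}v$, which is at most $\bar p_ju+p_jv$. The side $S^-$ is symmetric. $\square$

### A.4 PROOFS FOR LOWER BOUNDS

*Theorem 11.* Put $a_j=p_j$ on $S^+$ and $a_j=\bar p_j$ on $S^-$. A valuation of the other variables that violates a remaining clause contributes $0$ to both counts. For any other valuation, the active set $A$ lies within one side, because $F$ is resolved on $X$.

The exact sum over $X$ is then $1$ if $A$ is empty, $p$ if $\emptyset\ne A\subseteq S^+$, and $\bar p$ if $\emptyset\ne A\subseteq S^-$. The dissociated sum is $\prod_{j\in A}a_j$. Since $a_j\le1$, the conditions in part 1 are sufficient.

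For necessity, let the $C_j$ be distinct variables and let the remaining clauses be just the resolvents. Every singleton $A$ then occurs, and the weights can be concentrated near that valuation.

In part 2, exactly one of $X\vee Y$ and $\bar X\vee\bar Y$ is active. It contributes $p$ or $\bar p$ according to the side containing $A$. Every other active clause contributes $1$. $\square$

*Proposition 13.* A violating set $A$ is a short certificate, so the problem is in coNP. For hardness we use Subset Product, which is NP-complete (Garey and Johnson, 1979, problem SP14). Given integers $b_j\ge2$ and $\tau\ge1$, it asks whether some $Q_A=\prod_{j\in A}b_j$ equals $\tau$. Set

$$q_j=b_j^{-2},\quad a_j=b_j^{-1},\quad p=\frac1{1+\tau^2},\quad c=p\Big(2\tau+\frac1{\tau+1}\Big).$$

The reverse of (4) becomes $(Q_A-\tau)^2/Q_A\ge1/(\tau+1)$. For a positive integer $Q_A$, this fails exactly when $Q_A=\tau$. $\square$

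### A.5 PROOF OF THEOREM 14

If the input factors make the right side of (1) vanish identically in some bucket, then $Z=0$ and we return $0$. Assume this does not happen.

*Positive messages suffice.* In any upper run, add $\eta_i>0$ to every message entry of bucket $i$. This makes the finitely many inequalities of that bucket strict, so they survive small changes to its incoming messages. Choose $\eta_n,\eta_{n-1},\dots,\eta_1$ in this order, each small enough. The result is a positive upper run with arbitrarily close output.

*A convex program.* Divide the right side of (1) by the left side. The result is a sum of at most two terms $e^{\ell(\lambda)}$. Each $\ell$ is affine, with coefficients in $\{0,\pm1\}$ and a constant term of polynomial magnitude. Hence $\Psi$ is convex.

Multiplying a message by a positive constant leaves $\Psi$ unchanged. For $i=1,\dots,n$ in turn, we can thus rescale one message of bucket $i$ so that $\Psi_i=0$. This gives an upper run with output $e^{\Psi(\lambda)}$. Conversely, a positive upper run has all $\Psi_i\le0$. Therefore $U^*=\inf_\lambda e^{\Psi(\lambda)}$.

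*Evaluation.* To compute $\Psi_i$, round the logarithms of the positive entries $f_\alpha/m_\alpha$ to rationals with error at most $\eta/|B_i|$. This changes $\Psi_i$ by at most $\eta$. The tuples of Lemma 16 are then found exactly, by sorting the crossing points of rational lines. So $\Psi$ can be evaluated to any precision in polynomial time.

*A bounded search region.* The infimum need not be attained, so we bound a near-optimal point (cf. Straszak and Vishnoi, 2019). Let $z_0$ be the product of the smallest positive entries of all input factors and all $\phi_i$. Then $Z=0$ or $Z\ge z_0$.

Put $\tilde U=\max(U^*,z_0/4)$ and $\delta=\varepsilon/(100n)$. Since $U^*\le e^{\Psi(0)}$, the number $|\log\tilde U|$ is polynomially bounded. Take a positive upper run $\lambda$ with output at most $e^\delta\tilde U$. Consider the polyhedron of all $\lambda'$ satisfying

$$\ell(\lambda')\le\max(\ell(\lambda),\log\delta)\ \text{ for all }\ell,\qquad\sum_{\alpha:\mathbf T_\alpha=\emptyset}\lambda'_\alpha\le\log\tilde U+\delta.$$

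It contains $\lambda$. Every point in it has $\Psi_i\le\log(1+2\delta)$ for all $i$, and hence $\Psi\le\log\tilde U+(2n+1)\delta$.

The constraint matrix has entries in $\{0,\pm1\}$. Since $\ell(\lambda)\le0$, the right sides are bounded in absolute value by some $b$ that is polynomial in the input size and $\log(1/\delta)$. Let $D$ be the dimension. Cramer's rule on a minimal face gives a point of the polyhedron with all coordinates at most $D!\,b$ in absolute value.

*Minimization.* A convex function with an approximate evaluation oracle can be minimized over a box to additive error $\delta$. The time is polynomial in the dimension, the bit length of the box and $\log(1/\delta)$ (Grötschel et al., 1988, Theorem 4.3.13). We use the box of radius $D!\,b+1$. After rounding up, we obtain a rational $\hat U$ with $Z\le\hat U\le(1+\varepsilon)\tilde U$.

If $\hat U<z_0$, then $Z=0$ and we return $0$. Otherwise $\tilde U\ge z_0/2$, so $\tilde U=U^*$ and we return $\hat U$.

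*Wide clauses.* In any upper run, go through the buckets in order. Replace each message entry by the smallest entry of that message over assignments that give the same pair. This preserves (1) and does not increase the output.

If all clauses are kept in separate parts, induction shows that each message then depends only on whether the remaining literals satisfy its clause. Two entries per message thus suffice, and the argument above applies to these smaller tables. $\square$

### A.6 PROOF OF THEOREM 15

Let $P$ be the distribution obtained by normalizing the weight function by $Z>0$. Expectations, entropies $H$ and mutual informations $I$ refer to $P$.

**Lemma 18.** *For a run of i-bound at most $k$ made of classical steps, with output $U$, there are sets $\mathbf T_i\subseteq\{X_{i+1},\dots,X_n\}$ of size at most $2k$ such that*

$$\log(U/Z)\ge\sum_iH(X_i\mid\mathbf T_i)-H(P).$$

*Proof.* By (1) and induction, all messages are positive on the support of $P$. Define

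$$\Delta_i=\mathbb E\log\frac{\prod_{\alpha\in B_i}m_\alpha}{\phi_i\prod_{\alpha\in B_i}f_\alpha}.$$

The intermediate messages cancel in the sum, so $\sum_i\Delta_i=\log(U/Z)+H(P)$.

Cost shifting preserves the denominator, so we work with the shifted bucket. Its parts form two groups, each with weights summing to 1, such that $m_j\ge M_{\omega_j}(f_j)$. For dissociation the groups are $S^+$ and $S^-$, by Corollary 10. For the Hölder rule all parts lie in one group. We fill an empty group with a dummy part $f=m=1$ of weight 1.

For $\omega_j>0$ put $h_j=(f_j/m_j)^{1/\omega_j}$, with $h_j=0$ where $m_j=0$. Then $\sum_x\phi_i(x)h_j\le1$.

Take parts $j,l$ of positive weight from different groups. As functions of $x$, either $h_j$ and $h_l$ are oppositely ordered or one of them is constant. Hence $\sum_x\phi_i(x)h_jh_l\le1$, and Gibbs' inequality gives

$$-\mathbb E\log(\phi_ih_jh_l)\ge H(X_i\mid\text{the separators of }j\text{ and }l).$$

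Average these inequalities with weights $\omega_j\omega_l$. The left side becomes $\Delta_i$ without the terms from parts of weight zero. Those terms are nonnegative, since $m_j\ge f_j$ there. So $\Delta_i$ is at least one of the conditional entropies on the right. $\square$

*The exact run.* In every model of $\mathcal F_{k,r}$, the true $Y$-variables are $Y_1,\dots,Y_s$ for some $s\in\{0,\dots,d\}$.

Eliminate each $R_{ij}$ exactly. This leaves the factor $\rho^{1-X_iY_j}$. If a set $A$ of the $Y_j$ is true, the exact sum over $X_i$ is $G_{|A|}$.

Eliminate $X_i$ with one part per $j$. Let its message be $\rho$ if $Y_j=0$, and $\rho\,G_j/G_{j-1}$ if $Y_j=1$. We have $G_0=\rho^d$, and $G_j/G_{j-1}$ increases with $j$. So the product of the messages is at least $G_{|A|}$, with equality when $A=\{1,\dots,s\}$.

The remaining chain on the $Y_j$ is eliminated exactly. This upper run has i-bound 2 and output $Z$.

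*The distribution.* The odds of the $Y_j$ make $s$ uniform on $\{0,\dots,d\}$. Given $s$, the blocks $(X_i,R_{i1},\dots,R_{id})$ are independent, and $X_i$ has odds $\rho^{-s}$. The variable $R_{ij}$ is false exactly when $X_i=Y_j=1$ and an independent event of probability $1/(d+1)$ occurs.

*An information bound.* Let $\mathbf T$ be a set of at most $2k=d/4$ variables that does not contain $X_i$. We claim that

$$I(X_i;s\mid\mathbf T)\ge\gamma:=\frac1{384\,d^2}.\tag{5}$$

Call an odd $j\le d$ *free* if $\mathbf T$ contains neither $Y_j$ nor any $R_{i'j}$. At least $d/4$ indices are free, and the sets $\{j-1,j\}$ are disjoint for different free $j$. Call a value $\sigma$ of $\mathbf T$ *good* if it makes all $R$-variables in $\mathbf T$ true.

Fix a free $j$, and couple the cases $s=j-1$ and $s=j$. The $Y$-variables in $\mathbf T$ agree. Each $X$-variable can be made to differ with probability at most $1/d$, since its log-odds change by at most $1/d$. Using the same independent events in both cases, each $R$-variable is true in both except with probability at most $1/d$. A union bound gives

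$$\sum_{\sigma\text{ good}}\min\big(P(\sigma\mid s=j-1),\,P(\sigma\mid s=j)\big)\ge\tfrac34.$$

Given $s$ and a good $\sigma$, the odds of $X_i$ are $\rho^{-h}$, where $h$ counts the $l\le s$ with $R_{il}\notin\mathbf T$. In the two cases the odds are therefore $o$ and $o'=o(1+1/d)$, both in $[1,e]$. The corresponding probabilities differ by

$$\frac{o}{d(1+o)(1+o')}\ge\frac1{8d}.$$

Their squared distances from $P(X_i=1\mid\sigma)$ thus sum to at least $1/(128d^2)$. By Pinsker's inequality and $d\ge8$,

$$I(X_i;s\mid\mathbf T)\ge2\,\mathbb E\big(P(X_i=1\mid s,\mathbf T)-P(X_i=1\mid\mathbf T)\big)^2\ge2\cdot\frac d4\cdot\frac1{d+1}\cdot\frac34\cdot\frac1{128d^2}\ge\gamma.$$

*Conclusion.* Fix any ordering. For a variable $\xi$ in a block, let $\mathbf L_\xi$ be the set of later variables of that block. Summing over all block variables, the chain rule gives

$$H(P)=\log(d+1)+\sum_\xi H(\xi\mid s,\mathbf L_\xi).$$

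Let $\mathbf T$ be the set that Lemma 18 supplies for $\xi$. The blocks are independent given $s$, so

$$H(\xi\mid\mathbf T)=I(\xi;s\mid\mathbf T)+H(\xi\mid s,\mathbf T)\ge I(\xi;s\mid\mathbf T)+H(\xi\mid s,\mathbf L_\xi).$$

By (5), the information term is at least $\gamma$ for each of the $r$ variables $X_i$. The other information terms, and the entropies of the $Y_j$ in Lemma 18, are nonnegative. Hence $\log(U/Z)\ge r\gamma-\log(d+1)$.

This argument used only $P$ and the i-bound, so it applies to every factorization. $\square$
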